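# Thermodynamic uncertainty relation in stationary Langevin systems: A time-reversal approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermodynamic uncertainty relation bounds the precision of a steady-state current by the entropy production. Hasegawa and Vu identified it as a Cramér–Rao inequality and determined when it becomes an equality. We give a short proof of the finite-time relation and its equality conditions for stationary overdamped Langevin systems on a torus or in Euclidean space. We assume smooth coefficients, nondegenerate noise, finite entropy production, and a current with nonzero mean and square-integrable Ito coefficients. The proof rests on one symmetry: the noise part of the stochastic entropy production is the same random variable for the process and for its time reverse. It is therefore uncorrelated with the state at every time, and the relation follows by completing a square. Equality holds if and only if the current is a multiple of the stochastic entropy production and the local entropy production rate is constant. The same square gives a quantitative equality condition near equilibrium.

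## I. Introduction

Stochastic thermodynamics has produced a number of constraints that hold arbitrarily far from equilibrium [1]. Among them is the thermodynamic uncertainty relation, by which the squared relative fluctuation of a steady-state current is at least two divided by the entropy production. It was first found for long observation times [2,3] and later extended to finite times [4–6]. Using a virtual perturbation due to Dechant and Sasa [7], Hasegawa and Vu [8] showed that for Langevin systems it is a Cramér–Rao inequality whose Fisher information is half the entropy production. They deduced that only the stochastic total entropy production can saturate it. Later proofs dispense with the perturbation. They instead assemble the bound from short time intervals [9], evaluate a two-time correlation through the propagator [10], or solve a backward equation for the expected future current [11].

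Here we replace those steps by a sign check. Time reversal changes the sign of both the thermodynamic force and the displacement. As a result, the noise part of the entropy production is an Ito integral in both directions of time, and the correlation that would otherwise have to be calculated is zero. Under the smoothness, nondegeneracy and integrability assumptions of Sec. II, this gives the uncertainty relation with an exact remainder. We read both equality conditions of Ref. [8] from the remainder, in any dimension and with multiplicative noise, and then recover the identification with the Cramér–Rao inequality. The general Cramér–Rao and Chapman–Robbins inequalities, which Ref. [8] takes from statistics and also applies to other perturbations, are not our subject.

## II. Model

Let $x_t$ be a stationary solution, on $\mathbb R^N$ or on an $N$-dimensional torus, of the Ito equation

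$$
dx=A(x)\,dt+\sqrt2\,C(x)\,dw, \tag{1}
$$

where $w$ is a vector of independent Wiener processes. We assume that $A$ and $C$ are smooth and that $B\equiv CC^\top$ is positive definite at every point. The stationary density $P$ is then smooth and positive, and the probability current satisfies

$$
J_i\equiv A_iP-\sum_j\partial_j(B_{ij}P),\qquad \nabla\cdot J=0. \tag{2}
$$

The local mean velocity, the thermodynamic force and the local entropy production rate are

$$
v\equiv J/P,\qquad F\equiv B^{-1}v,\qquad s\equiv v^\top B^{-1}v. \tag{3}
$$

Angle brackets denote stationary expectations, so that $\langle f\rangle=\int fP\,dx$ for a function $f$ of the state.

Fix an observation time $T>0$. A smooth projection function $\Lambda(x)$ defines the current

$$
\Theta\equiv\int_0^T\Lambda(x_t)^\top\circ dx_t,\qquad \jmath\equiv\langle\Theta\rangle, \tag{4}
$$

where $\circ$ is the Stratonovich product. We also define

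$$
S\equiv\int_0^TF(x_t)^\top\circ dx_t,\qquad Q\equiv\int_0^Ts(x_t)\,dt,\qquad \Delta S_{\rm tot}\equiv T\langle s\rangle. \tag{5}
$$

Here $S$ is the stochastic total entropy production, which is the current $\Theta_{\rm tot}$ of Ref. [8] up to a constant factor, and $\Delta S_{\rm tot}$ is its mean.

The usual conversion from the Stratonovich to the Ito product splits a current into noise and drift:

$$
\Theta=M_\Lambda+\int_0^Tg(x_t)\,dt,\qquad M_\Lambda\equiv\sqrt2\int_0^T\Lambda^\top C\,dw, \tag{6}
$$

$$
g\equiv\Lambda^\top A+\sum_{i,j}B_{ij}\partial_j\Lambda_i=\Lambda^\top v+\frac{\nabla\cdot(PB\Lambda)}{P}. \tag{7}
$$

We write $M_\Lambda(a,b)$ for the same Ito integral taken over $[a,b]$. Throughout, we assume that

$$
\langle s\rangle<\infty,\qquad \|\Lambda\|^2\equiv\langle\Lambda^\top B\Lambda\rangle<\infty,\qquad \langle g^2\rangle<\infty. \tag{8}
$$

These conditions are automatic on a torus. In $\mathbb R^N$ we need no further condition on growth or on boundary terms. Since $\|F\|^2=\langle s\rangle$, both $M_\Lambda(a,b)$ and $M_F(a,b)$ are square integrable and have zero mean given the history up to time $a$. The Ito isometry reads

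$$
\langle M_\Lambda(a,b)\,M_{\Lambda'}(a,b)\rangle=2(b-a)\langle\Lambda^\top B\Lambda'\rangle. \tag{9}
$$

Finally, we recall the classical description of a diffusion run backward [12,13]; see Theorem 3.5 of Ref. [14] for a version without growth conditions.

*For each $t>0$, the path $(x_{t-r})_{0\le r\le t}$ has the law of a stationary solution of Eq. (1) with $A$ replaced by $A-2v$.*

Reversal thus preserves $P$, $B$ and $s$, and changes the signs of $v$ and $F$. Appendix A reproduces the standard proof. A Stratonovich integral with a fixed integrand changes sign when the path is reversed, because its trapezoidal sums do.

## III. Time-reversal symmetry

### A. Derivation of uncertainty relation

Along the reversed path the current equals $-\Theta$, and by Eq. (7) its drift is $g-2\Lambda^\top v$. Taking means gives $-\jmath=\jmath-2T\langle\Lambda^\top v\rangle$, which is the familiar formula

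$$
\jmath=T\langle\Lambda^\top v\rangle=T\langle\Lambda^\top BF\rangle. \tag{10}
$$

We assume $\jmath\ne0$ from now on. Then $\Delta S_{\rm tot}>0$, and we set $c\equiv\jmath/\Delta S_{\rm tot}$.

Take $\Lambda=F$ in Eq. (7). Because $PBF=J$ has no divergence, the drift is $s$. Hence, for $0\le t\le T$,

$$
M_F(0,t)=\int_0^tF(x_r)^\top\circ dx_r-\int_0^ts(x_r)\,dr. \tag{11}
$$

Now reverse the process on $[0,t]$. Both $F$ and $\circ\,dx$ change sign, while $s$ does not, so the right-hand side of Eq. (11) is unchanged. By Eq. (11) for the reversed process, $M_F(0,t)$ is therefore also a square-integrable Ito integral along a path that *starts* at $x_t$. The remaining part $M_F(t,T)$ is such an integral by definition. Both parts have zero mean given $x_t$, so

$$
\langle M_F\mid x_t\rangle=0\qquad(0\le t\le T). \tag{12}
$$

In particular, $M_F$ is uncorrelated with the drift term in Eq. (6). Equations (9) and (10) then give

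$$
\langle M_F\,\Theta\rangle=\langle M_FM_\Lambda\rangle=2\jmath,\qquad \langle M_F^2\rangle=2\Delta S_{\rm tot}. \tag{13}
$$

Expanding a square, we obtain

$$
\mathrm{Var}[\Theta-cM_F]=\mathrm{Var}[\Theta]-\frac{2\jmath^2}{\Delta S_{\rm tot}}. \tag{14}
$$

The left-hand side is nonnegative. *Under the assumptions of Sec. II, every current with $\jmath\neq0$ therefore satisfies, for every $T>0$,*

$$
\mathcal F\equiv\frac{\mathrm{Var}[\Theta]\,\Delta S_{\rm tot}}{\jmath^2}\ge2. \tag{15}
$$

This completes the proof of the thermodynamic uncertainty relation.

The closest earlier proof is that of Dieball and Godec [10], from whom we take the idea of correlating $\Theta$ directly with $M_F$. The main work in their proof is the correlation of $M_F$ with the drift term. They write it as an average over three positions, expand the propagator in a noise increment, and integrate by parts. Pigolotti *et al.* [15], who obtained Eq. (11), treated the case $g=s$ with a Doob transform. The symmetry leading to Eq. (12) removes this calculation.

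The other short proofs each construct an auxiliary object. Vu *et al.* [11] solve a backward equation with source $g$ and apply Ito's formula to the solution, assuming its regularity and the vanishing of boundary terms. Falasco *et al.* [9] build an observable from the ratio of forward and reversed path probabilities on short intervals, correct it by conditional means, and let the intervals shrink. To reach the $\Delta S_{\rm tot}$ of Eq. (5), their route also needs the path probability ratio of the diffusion. The derivation above has no propagator, auxiliary equation, path probability or limiting procedure. Beyond Ito calculus it uses only the reversed drift, a fact about Eq. (1) that involves neither currents nor their fluctuations.

Reading a Stratonovich integral in both directions of time is an idea from Nelson's kinematics [12] and the forward–backward martingale decomposition of Lyons and Zheng [16]. Dechant and Sasa [17] have connected the uncertainty relation with the reversal $v\to-v$ and studied the variable $S-Q$. Their proof interpolates between the two dynamics and applies the fluctuation-response inequality. Our contribution is the symmetry proof of Eq. (12) and its use in place of these arguments.

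### B. Equality condition near equilibrium

Equation (11) says that $M_F=S-Q$, so Eq. (14) can be written as

$$
\mathcal F-2=\frac{\mathrm{Var}\left[(\Theta/c-S)+Q\right]}{\Delta S_{\rm tot}}. \tag{16}
$$

The rescaled current $\Theta/c$ has the same mean as $S$. We measure its distance from $S$, and the distance of the system from equilibrium, by

$$
\delta\equiv\sqrt{\frac{\langle(\Theta/c-S)^2\rangle}{\Delta S_{\rm tot}}},\qquad \varepsilon\equiv\sqrt{\frac{T\langle s^2\rangle}{\langle s\rangle}}\le\sqrt{T\sup_xs(x)}. \tag{17}
$$

Suppose that $\varepsilon$ is finite. Then $\mathrm{Var}[Q]\le T^2\langle s^2\rangle=\varepsilon^2\Delta S_{\rm tot}$, and the triangle inequality for standard deviations turns Eq. (16) into

$$
\left|\sqrt{\mathcal F-2}-\delta\right|\le\varepsilon. \tag{18}
$$

*Along any family of such systems and currents with $\varepsilon\to0$, we have $\mathcal F\to2$ if and only if $\delta\to0$.*

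Multiples of $S$ therefore attain equality in this limit, and any current that attains it agrees with a multiple of $S$ to leading order. The condition $\varepsilon\to0$ makes precise the limit $J\to0$ of Ref. [8]. At fixed $T$, it holds when $J\to0$ uniformly and $P^2B$ stays uniformly positive definite. It also holds when $\langle s^2\rangle<\infty$ and $J$ is scaled to zero at fixed $P$ and $B$. For $\Theta=S$, Eq. (16) is the Fano factor formula of Ref. [15].

We can also express the necessary condition through the projection function, without assuming that $\varepsilon$ is small or finite. Put $G\equiv\Lambda-cF$ and

$$
R\equiv\Theta-cM_F=M_G+\int_0^Tg(x_t)\,dt .
$$

For $0<h\le T$, the last increment $Y\equiv M_G(T-h,T)$ is uncorrelated with the history up to time $T-h$. Therefore

$$
\langle Y^2\rangle=\mathrm{Cov}[R,Y]-\left\langle Y\int_{T-h}^Tg(x_t)\,dt\right\rangle\le\sqrt{\langle Y^2\rangle}\left(\sqrt{\mathrm{Var}[R]}+h\sqrt{\langle g^2\rangle}\right).
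$$

Equation (9) gives $\langle Y^2\rangle=2h\|G\|^2$. Equation (10) gives $\jmath^2\le T\|\Lambda\|^2\Delta S_{\rm tot}$, so Eq. (14) gives $\mathrm{Var}[R]\le(\mathcal F-2)T\|\Lambda\|^2$. Combining these,

$$
\frac{\|\Lambda-cF\|}{\|\Lambda\|}\le\sqrt{\frac{T(\mathcal F-2)}{2h}}+\sqrt{\frac{h\langle g^2\rangle}{2\|\Lambda\|^2}}\qquad(0<h\le T). \tag{19}
$$

Suppose that $\mathcal F\to2$ at fixed $T$ while $\langle g^2\rangle/\|\Lambda\|^2$ stays bounded. Taking this limit and then $h\to0$ shows that the left-hand side tends to zero, that is, $\Lambda$ becomes parallel to $F$. The boundedness holds, for example, for a fixed $\Lambda$ on a torus when $A$ and $B$ stay bounded and $PB$ stays uniformly positive definite.

### C. Exact equality condition

Suppose that $\mathcal F=2$ for one value of $T$. Letting $h\to0$ in Eq. (19) gives $\|\Lambda-cF\|=0$, and hence $\Lambda=cF$ everywhere by continuity. Then $\Theta/c=S$, and Eq. (16) shows that $Q=T\langle s\rangle$ almost surely.

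If $s$ were not constant, we would have $s>\langle s\rangle$ on some open ball. A nondegenerate diffusion with smooth coefficients, started inside a ball, remains there during $[0,T]$ with positive probability [18]. Since $P>0$, this would give $Q>T\langle s\rangle$ with positive probability. Thus $s$ is constant.

Conversely, if $\Lambda$ is a multiple of $F$ and $s$ is constant, then $\Theta/c=S$ and $Q$ is constant, so Eq. (16) vanishes. *Under the assumptions of Sec. II, a current with $\jmath\neq0$ attains $\mathcal F=2$ if and only if*

$$
\Lambda\propto\frac{B^{-1}J}{P}\qquad\text{and}\qquad\frac{J^\top B^{-1}J}{P^2}\ \text{ is constant}. \tag{20}
$$

Reference [8] gives this condition in one dimension and, for additive noise, in higher dimensions. Related saturation conditions appear in Refs. [10,11].

### D. Example: Periodic systems

On a torus, we can list all systems that satisfy Eq. (20). Given $B$, choose a smooth, nowhere vanishing, divergence-free field $K$ and a constant $\kappa\ne0$. Set

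$$
\rho\equiv\sqrt{K^\top B^{-1}K},\qquad A_i=\frac{\kappa K_i+\sum_j\partial_j(B_{ij}\rho)}{\rho},\qquad\Lambda\propto\frac{B^{-1}K}{\rho}. \tag{21}
$$

Then $P\propto\rho$ solves Eq. (2), with $v=\kappa K/\rho$ and $s=\kappa^2$, so equality holds. Every saturating system arises in this way. Indeed, take $K=J$ and $\kappa=\sqrt s$, for which $\rho=\kappa P$.

On a ring with scalar $C>0$, the field $K$ is constant, and we may take $K=1$. Equation (21) becomes

$$
A=\kappa C+CC',\qquad P\propto1/C,\qquad\Lambda\propto1/C, \tag{22}
$$

which is the family found in Ref. [8]. As a check, Eq. (6) with $\Lambda=1/C$ reads $\Theta=\kappa T+\sqrt2\,(w_T-w_0)$. Thus $\jmath=\kappa T$, $\mathrm{Var}[\Theta]=2T$ and $\Delta S_{\rm tot}=\kappa^2T$, so $\mathcal F=2$. The saturating case simulated in Ref. [8] is $C=a+\sin x$ with $\kappa=b$.

## IV. Cramér–Rao inequality

It remains to recover the statistical meaning of Eq. (15). Nothing in Sec. III depends on this step.

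The virtual perturbation of Refs. [7,8] replaces $A$ by $A+\theta v$. The perturbed process is again stationary with density $P$, and Girsanov's formula gives its path law $\mathcal P_\theta$ (Appendix B):

$$
\ln\frac{d\mathcal P_\theta}{d\mathcal P_0}=\frac\theta2M_F-\frac{\theta^2}4Q. \tag{23}
$$

The score at $\theta=0$ is therefore $M_F/2$. Under $\mathcal P_\theta$, the drift of the current is $g+\theta\Lambda^\top v$. By Eqs. (13) and (10), the Fisher information and the response are

$$
\mathcal I(0)=\frac{\langle M_F^2\rangle}4=\frac{\Delta S_{\rm tot}}2,\qquad\partial_\theta\langle\Theta\rangle_\theta=\jmath. \tag{24}
$$

Hence Eq. (15) is exactly the Cramér–Rao inequality $\mathrm{Var}[\Theta]\ge(\partial_\theta\langle\Theta\rangle_\theta)^2/\mathcal I(0)$ for this family, as stated in Ref. [8]. Equation (14) is the difference between its two sides.

## V. Conclusion

For stationary Langevin systems satisfying the assumptions of Sec. II, the noise part of the entropy production is an Ito integral in both directions of time. This symmetry reduces the finite-time uncertainty relation to the Ito isometry and the expansion of one square. The remainder gives the exact and near-equilibrium equality conditions, with the same argument for every dimension and for additive or multiplicative noise.

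## Appendix A: Time-reversed dynamics

For completeness, we give the standard proof of the reversal formula quoted in Sec. II. The diffusion with drift $A+(\lambda-1)v$ and noise matrix $C$ has the generator

$$
L_\lambda f=\frac{\nabla\cdot(PB\nabla f)}{P}+\lambda\,v^\top\nabla f. \tag{A1}
$$

Let $\Omega$ be the torus or an open ball in $\mathbb R^N$. Since $\nabla\cdot(Pv)=0$, integration by parts gives

$$
\int_\Omega P\,\phi\,L_\lambda\psi\,dx=\int_\Omega P\,\psi\,L_{-\lambda}\phi\,dx
$$

for smooth functions that vanish on $\partial\Omega$.

Let $\Pi_{\lambda,t}$ be the transition operator of this diffusion, killed on leaving $\Omega$. For $\psi\in C_c^\infty(\Omega)$, the function $\Pi_{\lambda,t}\psi$ is the smooth solution of $\partial_tu=L_\lambda u$ with initial value $\psi$ and zero boundary values [19,20]. For $\phi,\psi\in C_c^\infty(\Omega)$, the integral $\int_\Omega P\,(\Pi_{-\lambda,t-r}\phi)(\Pi_{\lambda,r}\psi)\,dx$ thus has zero derivative in $r$. Comparing $r=0$ and $r=t$ gives

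$$
\int P\,\phi\,\Pi_{\lambda,t}\psi\,dx=\int P\,\psi\,\Pi_{-\lambda,t}\phi\,dx. \tag{A2}
$$

This identity extends to all nonnegative measurable $\phi$ and $\psi$. In $\mathbb R^N$, let the ball grow. By monotone convergence, Eq. (A2) holds for the diffusions killed only at explosion.

Take $\lambda=1$ and $\phi=1$. Stationarity of Eq. (1) gives $\Pi_{-1,t}1=1$ almost everywhere, so the diffusion with drift $A-2v$, started from $P$, does not explode. Repeated use of Eq. (A2) and the Markov property shows that its finite-dimensional distributions are those of $x$ in reverse order.

## Appendix B: Virtual perturbation

We verify the facts used in Sec. IV, including the absence of explosion in $\mathbb R^N$. Start the perturbed process from $P$. Equation (A2) with $\lambda=1+\theta$ and $\phi=1$ gives

$$
\int P\,\Pi_{1+\theta,t}\psi\,dx\le\int P\,\psi\,dx\qquad(\psi\ge0). \tag{B1}
$$

Let $\tau$ be the exit time from a ball, with $\tau=\infty$ on the torus. The coefficients are bounded before time $\tau$, so Girsanov's theorem [20] gives Eq. (23) for paths stopped at $\tau\wedge T$. By Eq. (B1), the relative entropy of the stopped perturbed law with respect to the stopped original law is

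$$
\frac{\theta^2}4\left\langle\int_0^{\tau\wedge T}s(x_t)\,dt\right\rangle_\theta\le\frac{\theta^2}4\Delta S_{\rm tot}.
$$

Relative entropy does not increase when we record only whether $\tau\le T$. It follows that

$$
\mathcal P_\theta(\tau\le T)\,\ln\frac1{\mathcal P_0(\tau\le T)}\le\frac{\theta^2}4\Delta S_{\rm tot}+\ln2 .
$$

As the ball grows, $\mathcal P_0(\tau\le T)\to0$, and so $\mathcal P_\theta(\tau\le T)\to0$. The perturbed process therefore does not explode, and Eq. (23) holds without stopping. Equation (B1) now compares two probability measures and must be an equality, which proves stationarity.
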